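# THE MULTIPLICITY OF OVERLAP AND THE METHOD OF SUBSPACE CORRECTIONS: UPPER AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The multiplicative Schwarz method solves a boundary value problem by correcting an approximation on one subdomain after another, usually together with a correction from a coarse space. No exact correction increases the energy of the error. Yet the usual convergence estimates deteriorate when more subdomains are placed over the same point. In this paper we ask whether this loss is real. We show that the answer depends on the order of the equation and on how often the coarse space is used.

Let $P_i$ be the orthogonal projections onto closed subspaces $V_i$ whose sum is a Hilbert space $V$, and let $E=(I-P_J)\cdots(I-P_1)$. Xu and Zikatanov [18] proved that

$$
\|E\|^2=\frac{c_0}{1+c_0},\qquad c_0=\sup_{\|v\|=1}\ \inf_{\sum v_i=v,\ v_i\in V_i}\ \sum_{i=1}^J\Big\|P_i\sum_{j>i}v_j\Big\|^2. \tag{1.1}
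$$

The identity leaves no room for improvement, but two other estimates of [18] involve a count of subspaces. The convergence theorem [18, Theorem 4.7] rests on

$$
\|v-Ev\|^2\le J\,(\|v\|^2-\|Ev\|^2). \tag{1.2}
$$

The analysis of the two-level Schwarz method in [18, §5.1] gives $c_0\le CN\kappa$. Here $\kappa$ is the contrast of the coefficients, and the *multiplicity* $N$ is the largest number of subdomains that contain one point.

We determine how far these estimates can be improved. We consider sweeps that include a standard covering of the domain and, besides it, arbitrary subdomains in arbitrary order.

1. For symmetric scalar second order equations with bounded measurable coefficients, every product of subdomain corrections satisfies (1.2) with **$2$ in place of $J$**. This holds for all coercive symmetric forms with a positivity preserving semigroup, and $2$ is the best constant for that class (Theorem 4.2). With one coarse correction per sweep, we obtain $c_0\le C\kappa$ **for every $N$** (Theorem 4.3).

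2. For the clamped circular plate, with a fixed coarse space and a fixed covering by small sets, the worst value of $c_0$ has **exact order $N$** (Theorem 5.2). Extra solves on discs and annuli alone give $c_0\ge c\sqrt N$, and infinitely many of them can destroy even weak convergence.

3. In the scalar case, $m$ coarse corrections per sweep give $c_0\le C\kappa m$. For the Laplacian on a square with linear coarse elements, on a uniform mesh that depends on $m$, there are sweeps with **$c_0\ge c\,m/(\log m)^5$** (Theorem 5.4).

Roughly speaking, extra corrections can do harm only by carrying the residual away from each subdomain before that subdomain is visited, and doing so at almost no cost in energy. A maximum principle forbids this. A fourth order operator permits it, and so does a coarse space that is used repeatedly. The sweeps in our lower bounds are designed for this purpose, and we make no claim about typical orderings.

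In §2 we fix the notation and discuss earlier work. In §3 we prove the basic inequalities for matrices, and in §4 we extend them to differential operators and inexact solvers. The lower bounds are in §5.

## 2. The method of subdomain corrections

**2.1. Sweeps.** Let $V$ be a real Hilbert space of functions on $\Omega$, with inner product $a(\cdot,\cdot)$ and norm $\|\cdot\|$. For a measurable set $U\subset\Omega$, put
$$V_U=\{v\in V: v=0\text{ a.e. in }\Omega\setminus U\},$$
and let $P_U$ be the orthogonal projection onto $V_U$. Let $P_0$ be the orthogonal projection onto a finite dimensional coarse space $V_0$.

A *subdomain correction* replaces the error $v$ by $(I-P_U)v$, and a *coarse correction* replaces it by $(I-P_0)v$. A *sweep* is a finite sequence of corrections. We write $E$ for its error operator and put
$$
\mathcal D(v)=\|v\|^2-\|Ev\|^2,\qquad 1+c_0=\sup_{v\ne0}\frac{\|v\|^2}{\mathcal D(v)}.
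$$
In the multiplicity of a sweep, subdomains are counted with repetitions.

**2.2. The two-level method.** The setting of [18, §5.1] is $V=H_0^1(\Omega)$ and
$$
a(u,v)=\int_\Omega\sum_{i,j=1}^d a_{ij}\,\partial_iu\,\partial_jv .
$$
We take $\Omega$ to be a Lipschitz polyhedron. The matrix $(a_{ij})$ is symmetric and measurable, with eigenvalues in $[\Lambda_0,\Lambda_1]$, and $\kappa=\Lambda_1/\Lambda_0$. The space $V_0$ consists of linear finite elements on a quasi-uniform triangulation.

For each vertex $z$, let $\phi_z$ be its nodal function and $U_z=\{\phi_z>0\}$ its patch. A sweep is *admissible* if each patch is contained in at least one of its subdomains.

Let $Q_0$ be the $L^2$ projection onto $V_0$. In the decomposition $v=Q_0v+\sum_z\phi_z(v-Q_0v)$, the squared norms of the terms sum to at most $C\kappa\|v\|^2$; see [18, §5.1] and [17, Chapter 3]. By the Cauchy–Schwarz inequality,

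$$
\|v\|^2\le C\kappa\Big(\|P_0v\|^2+\sum_z\|P_{U_z}v\|^2\Big). \tag{2.1}
$$

The constant depends only on $\Omega$ and the quasi-uniformity constants.

**2.3. On earlier estimates.** The energy norm theory in [3, 17] depends on a coloring number or on a similar measure of interaction. The general bound of Griebel and Oswald [6] involves $\log J$ and the largest eigenvalue of $\sum P_i$, which can be of order $N$. The logarithm is necessary for general matrices [13]. For a recent extension of (1.1), see Park [15].

The maximum principle has long been used to study Schwarz methods in maximum norms [12, 2]. In those norms, more overlap does not slow the one-level method. A related principle for monotone Markov chains is the censoring inequality of Peres and Winkler [16]. These comparisons use positive iteration operators or monotone data. They do not give energy estimates for errors of both signs, and they do not apply to a Galerkin coarse correction.

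For arbitrary products of projections in finite dimensions, bounds of the type (1.2) are known with constants that depend on the dimension and the number of subspaces [9], or on their angles [7]. In a general Hilbert space there is no bound independent of the length of the product, even for three subspaces, since such products can diverge [11, 10]. We know of no earlier energy norm bound for the two-level method that is independent of $N$.

## 3. Gauss–Seidel relaxation for Stieltjes matrices

In this section $\Omega$ is a finite set, $V=\mathbb R^\Omega$ and $a(u,v)=u^TAv$. We assume that $A$ is a *Stieltjes matrix*: it is symmetric positive definite, with nonpositive off-diagonal entries. Then $A$ and its principal submatrices have entrywise nonnegative inverses. Inequalities between vectors, and positive and negative parts, are understood entrywise.

**Lemma 3.1.**

(1) *If the sets $U_l$ have multiplicity at most $N_0$, then $\sum_l\|P_{U_l}v\|^2\le2N_0\|v\|^2$.*

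(2) *If $f,g,h\in V_U$ and $Af\le Ag\le Ah$ on $U$, then $\|g\|^2\le\|f\|^2+\|h\|^2$.*

*Proof.* Let $e=A^{-1}\mathbf 1>0$. Then
$$
\|v\|^2=\sum_x\frac{v(x)^2}{e(x)}+\sum_{\{x,y\}}|A_{xy}|\,e(x)e(y)\Big(\frac{v(x)}{e(x)}-\frac{v(y)}{e(y)}\Big)^2 .
$$
Each term involves at most two points, so $\|\sum_l v_l\|^2\le2N_0\sum_l\|v_l\|^2$ for $v_l\in V_{U_l}$. Take $v_l=P_{U_l}v$ and use $\sum_l\|v_l\|^2=a(v,\sum_lv_l)$ to obtain (1).

For (2), the nonnegativity of the inverse of $A|_{U\times U}$ gives $a(g-f,h-g)\ge0$. Equivalently, $\|g-\frac12(f+h)\|\le\frac12\|h-f\|$. Hence
$$\|g\|\le\tfrac12(\|f+h\|+\|f-h\|)\le(\|f\|^2+\|h\|^2)^{1/2}.\qquad\square$$

**3.1. A monotone quantity.** Consider a sweep over $\Omega_1,\dots,\Omega_J$, with no coarse correction and with initial error $v$. Cyclic Gauss–Seidel relaxation of the points of $\Omega_i$ converges geometrically to the correction on $\Omega_i$. We may therefore replace the sweep by $J$ consecutive infinite blocks of point relaxations, whose increments are absolutely summable.

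Denote the steps by $j$, in their natural order, and use $j-1$ for the state just before step $j$. An *instant* is the end of a step or of a block, and $*$ is the final instant. Telescoping sums and monotonicity pass through the ends of blocks by continuity.

Step $j$ subtracts from the error $v_{j-1}$ a vector $z_j$ supported at a single point $x_j$, chosen so that $(Av_j)(x_j)=0$. Thus $\mathcal D(v)=\sum_j\|z_j\|^2$. The idea is to accumulate the corrections of each sign separately:
$$
u_j=\sum_{i\le j}z_i^+,\qquad \hat u_j=\sum_{i\le j}z_i^-,\qquad v_j=v-u_j+\hat u_j .
$$
Put $\mathcal D^\pm=\sum_j\|z_j^\pm\|^2$, so that $\mathcal D^++\mathcal D^-=\mathcal D(v)$. Replacing $v$ by $-v$ interchanges $u$ and $\hat u$.

**Lemma 3.2.** *The vector $\mu_j=Au_j+(Av_j)^+$ is nonincreasing in $j$. Consequently, for every instant $\tau$ not earlier than $j$,*
$$
a(u_\tau-u_j,z_j^+)\le0. \tag{3.1}
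$$

*Proof.* Suppose that $z_j\ge0$. At $x_j$, the entry of $Au$ increases by $(Av_{j-1})(x_j)\ge 0$, and the entry of $(Av)^+$ decreases by the same amount. At any other point, $Au$ decreases by some $\beta\ge0$ and $Av$ increases by $\beta$, so $(Av)^+$ increases by at most $\beta$.

If $z_j\le0$, then $Au$ is unchanged, $(Av)^+$ remains zero at $x_j$, and $Av$ does not increase elsewhere. This proves the monotonicity. Finally,
$$(Au_\tau)(x_j)\le\mu_\tau(x_j)\le\mu_j(x_j)=(Au_j)(x_j),$$
which gives (3.1). $\square$

**3.2. Two inequalities.**

**Theorem 3.3.** *Every sweep of subdomain corrections for a Stieltjes matrix satisfies*
$$
\|v-Ev\|^2\le2\,\mathcal D(v). \tag{3.2}
$$
*If each of the sets $U_1,\dots,U_L$ is contained in some $\Omega_i$, and these $L$ sets have multiplicity at most $N_0$, then*
$$
\sum_l\|P_{U_l}v\|^2\le6N_0\,\mathcal D(v). \tag{3.3}
$$

*Proof.* By (3.1),
$$
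\|u_*\|^2=\sum_ja(u_*,z_j^+)\le\sum_ja(u_j,z_j^+)=\tfrac12\|u_*\|^2+\tfrac12\mathcal D^+ .
$$
Hence $\|u_*\|^2\le\mathcal D^+$, and likewise $\|\hat u_*\|^2\le\mathcal D^-$. Since $v-Ev=u_*-\hat u_*$, we obtain (3.2).

Now let $U\subset\Omega_i$, and let $\tau$ be the end of block $i$. Then $Av_\tau=0$ on $U$. It follows that
$$
P_Uv=P_Uu_\tau-P_U\hat u_\tau,\qquad Au_*\le\mu_*\le\mu_\tau=Au_\tau\ \text{ on }U. \tag{3.4}
$$

We also need an upper bound for $Au_\tau$ on $U$. Let $\Pi$ be the nearest point map, in the norm $\|\cdot\|$, onto the cone $\{f\in V_U:f\ge0\}$. For every $w$ we have $Aw\le A\Pi w$ on $U$, with equality wherever $\Pi w>0$. The function $\Phi(w)=\|\Pi w\|^2$ is continuously differentiable, with gradient $2\Pi w$. We claim that
$$
\|\Pi u_\tau\|^2\le\mathcal D_U^+:=\sum_{j:\,x_j\in U}\|z_j^+\|^2. \tag{3.5}
$$

For $j\le\tau$ put $w_j=u_\tau-u_j$ and $f_s=\Pi(w_j+sz_j^+)$. Then
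$$
\Phi(w_{j-1})-\Phi(w_j)=2\int_0^1a(f_s,z_j^+)\,ds .
$$
If $f_s(x_j)=0$, the integrand is nonpositive, because $f_s\ge0$ and the off-diagonal entries of $A$ are nonpositive. This is always the case when $x_j\notin U$. If $f_s(x_j)>0$, then (3.1) gives
$$a(f_s,z_j^+)=a(w_j+sz_j^+,z_j^+)\le s\|z_j^+\|^2 .$$
So the difference is at most $\|z_j^+\|^2$ when $x_j\in U$, and at most $0$ otherwise. Summation over $j\le\tau$ proves (3.5).

By (3.4), Lemma 3.1(2) applies to $P_Uu_*$, $P_Uu_\tau$ and $\Pi u_\tau$. It yields
$$
\|P_Uu_\tau\|^2\le\|P_Uu_*\|^2+\mathcal D_U^+ .
$$
Summed over $U=U_1,\dots,U_L$, the right side is at most $2N_0\|u_*\|^2+N_0\mathcal D^+\le3N_0\mathcal D^+$. The same argument applies to $\hat u$. The first relation in (3.4) now gives (3.3). $\square$

## 4. Estimates independent of the number of subdomains

**4.1. Assumptions on the form and the solvers.** Let $\Omega$ be a finite measure space, and let $V$ be densely and continuously embedded in $L^2(\Omega)$. We assume:

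**(B1)** If $v\in V$, then $|v|\in V$ and $\|\,|v|\,\|\le\|v\|$.

This holds for the forms of §2.2 and for Stieltjes matrices. Let $A$ be the self-adjoint operator associated with $a$. By the first Beurling–Deny criterion [4, Theorem 1.3.2], (B1) holds exactly when $e^{-tA}$ preserves positivity for all $t>0$.

We also allow each projection $P_i$ in a sweep to be replaced by an inexact solver $T_i$, subject to:

**(B2)** $T_i=P_iT_iP_i$ and $\|P_i-T_i\|\le\omega-1$, where $\omega\in[1,2)$ does not depend on $i$.

This is a uniform version of the assumptions (A1) and (A2) of [18], and it implies (A2) with the same $\omega$. The solvers need not be symmetric or satisfy a maximum principle. Put $\gamma=\omega/(2-\omega)$. For such solvers, the constant in (1.2) obtained in [18] is $J\gamma$.

The following lemma holds for arbitrary subspaces. Its method comes from the theory of Harnack equivalence of contractions [5].

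**Lemma 4.1.** *Assume* (B2). *Let $E$, $\mathcal D$ refer to the inexact sweep and $E^\circ$, $\mathcal D^\circ$ to the exact one. Then $\mathcal D^\circ(v)\le\gamma\mathcal D(v)$. If $E^\circ$ satisfies* (3.2)*, then $\|v-Ev\|^2\le2\gamma\mathcal D(v)$.*

*Proof.* We may assume $q=\omega-1>0$. Complexify $V$, and let $F(\zeta)$ be the ordered product of the factors $I-P_i+\zeta q^{-1}(P_i-T_i)$. Then $F$ is holomorphic and $\|F(\zeta)\|\le1$ for $|\zeta|\le1$. Also $F(0)=E^\circ$ and $F(q)=E$.

For unit vectors $v,w$, the Schwarz–Pick lemma applied to $\varphi(\zeta)=a(F(\zeta)v,w)$ gives
$$1-|\varphi(q)|^2\ge\gamma^{-1}(1-|\varphi(0)|^2).$$
Taking $w$ parallel to $Ev$ proves the first assertion.

For $0<s<1$, consider the nonnegative harmonic function
$$
H(\zeta)=\operatorname{Re}\,a\big((I+sF)(I-sF)^{-1}w,w\big)=\|y\|^2-\|sFy\|^2,\qquad y=(I-sF(\zeta))^{-1}w .
$$
For fixed $y$, the set $\{z:\|y-z\|^2\le2(\|y\|^2-\|z\|^2)\}$ is convex. It contains $0$ and $E^\circ y$, hence also $sE^\circ y$. So $H(0)\ge\frac12\|w\|^2$, and Harnack's inequality gives $H(q)\ge\|w\|^2/(2\gamma)$. Take $w=v-sEv$ and let $s\to1$. $\square$

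**4.2. Main estimate.**

**Theorem 4.2.** *Assume* (B1) *and* (B2). *Then every sweep of subdomain corrections satisfies*
$$
\|v-Ev\|^2\le\frac{2\omega}{2-\omega}\,(\|v\|^2-\|Ev\|^2). \tag{4.1}
$$
*For each $\omega$, this constant is best possible under these assumptions. If the measurable sets $U_l$ are as in Theorem 3.3, then also*
$$
\sum_l\|P_{U_l}v\|^2\le\frac{6N_0\,\omega}{2-\omega}\,(\|v\|^2-\|Ev\|^2). \tag{4.2}
$$

*Proof.* By Lemma 4.1 it suffices to prove the inequalities for exact solvers. For $0<t\le1$ define
$$
a_t(u,v)=t^{-1}\big((I-e^{-tA})u,v\big)_{L^2}.
$$
Its norm $\|\cdot\|_t$ is equivalent to the $L^2$ norm. As $t\downarrow0$, $\|v\|_t$ increases to $\|v\|$ if $v\in V$, and to $\infty$ otherwise. Let $P_U^t$ be the $a_t$-orthogonal projection onto $L^2(U)$.

Take a finite partition of $\Omega$ into sets of positive measure, such that every $\Omega_i$ and $U_l$ is a union of its members up to a null set. By (B1), the $a_t$-Gram matrix of their indicator functions is a Stieltjes matrix, so Theorem 3.3 applies. Along the net of such partitions, the subdomain projections converge strongly to the operators $P_U^t$. Hence (3.2) and (3.3) hold for $a_t$, first for simple functions and then on $L^2$.

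To let $t\to0$, we show that
$$
v\in V,\quad\|v^t-v\|_t\to0\quad\Longrightarrow\quad\|P_U^tv^t-P_Uv\|_t\to0. \tag{4.3}
$$
Since $P_U^t$ is nonexpansive, we may take $v^t=v$. Put $p^t=P^t_Uv$ and $p=P_Uv$. Then
$$\|p^t-p\|_t^2=\|v-p\|_t^2-\|v-p^t\|_t^2,$$
so it is enough to show that $\liminf\|v-p^t\|_t\ge\|v-p\|$.

The functions $p^t$ are bounded in $L^2$. Along a sequence realizing the lower limit, pass to a weak limit $p'\in L^2(U)$. For each $s$ we have $\|v-p'\|_s\le\liminf\|v-p^t\|_t$. Letting $s\to0$ shows that $p'\in V_U$ and that the lower limit is at least $\|v-p'\|\ge\|v-p\|$. This proves (4.3). Applying (4.3) to one factor after another transfers both inequalities to $a$.

For sharpness, take $A=\begin{pmatrix}1&-\theta\\-\theta&1\end{pmatrix}$ with $0<\theta<1$, and relax the two points with $T_i=\omega P_i$. We can choose $v$ so that the two corrections are $(1,0)$ and $(0,-1)$. Then $\|v-Ev\|^2=2(1+\theta)$ and $\mathcal D(v)=2/\gamma$. Let $\theta\to1$. $\square$

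*Remark.* By (4.1), the errors in any infinite sequence of such subdomain corrections form a Cauchy sequence.

**4.3. Application to the two-level method.**

**Theorem 4.3.** *In the setting of §2.2, assume* (B2). *Every admissible sweep with $m\ge1$ coarse corrections, in any positions, satisfies*
$$
1+c_0\le C\gamma\kappa\,m .
$$
*The constant does not depend on the mesh size, or on the number, shape, multiplicity or order of the subdomains.*

*Proof.* By Lemma 4.1 we may use exact solvers. Divide the sweep into $2m+1$ blocks, which are alternately a possibly empty run of subdomain corrections and a single coarse correction. Let $v^{b-1}$ and $v^b$ be the errors before and after block $b$. Put $d_b=v^{b-1}-v^b$ and $\mathcal D_b=\|v^{b-1}\|^2-\|v^b\|^2$. By (4.1), $\|d_b\|^2\le2\mathcal D_b$. Since $P_0v^2=0$,
$$\|P_0v\|^2\le\|d_1+d_2\|^2\le4\mathcal D(v).$$

Assign each patch $U_z$ to a block $b(z)$ in which some subdomain contains it. Then
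$$
P_{U_z}v=P_{U_z}v^{b(z)-1}+\sum_{b<b(z)}P_{U_z}d_b .
$$
The patches have multiplicity $N_0=d+1$. Since $a$ is local, $\sum_z\|P_{U_z}w\|^2\le N_0\|w\|^2$ for all $w$. Apply the Cauchy–Schwarz inequality, and then (4.2) within each block:
$$
\sum_z\|P_{U_z}v\|^2\le(2m+1)\sum_b\big(6N_0\mathcal D_b+N_0\|d_b\|^2\big)\le8N_0(2m+1)\mathcal D(v).
$$
The assertion follows from (2.1). $\square$

## 5. Lower bounds

We now show that Theorem 4.3 fails for a fourth order problem, and that its factor $m$ is necessary up to logarithms. All solvers in this section are exact.

**5.1. Transport with little loss.** Projecting onto a slowly turning line loses little energy. This familiar effect, the Zeno effect, underlies the examples in [11, 14]. We need a version in which the projections are only approximate.

**Lemma 5.1.** *Let $g_0,\dots,g_n$ be unit vectors. Let $G_l$ be symmetric operators with $G_lg_l=g_l$ and $\|G_lw\|\le\frac12\|w\|$ for $w\perp g_l$. Then*
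$$
a(G_n\cdots G_1g_0,g_n)\ge1-\tfrac32\sum_{l=1}^n\|g_l-g_{l-1}\|^2 .
$$

*Proof.* Write $G_l\cdots G_1g_0=\alpha_lg_l+w_l$ with $w_l\perp g_l$, and put $\delta_l=\|g_l-g_{l-1}\|$. Then $|\alpha_l|\le1$, $w_0=0$ and $\|w_l\|\le\frac12(\delta_l+\|w_{l-1}\|)$. Hence $\sum\|w_l\|^2\le\sum\delta_l^2$. Moreover,
$$
\alpha_l=\alpha_{l-1}(1-\tfrac12\delta_l^2)+a(w_{l-1},g_l-g_{l-1})\ge\alpha_{l-1}-\tfrac12\delta_l^2-\|w_{l-1}\|\delta_l .
$$
Sum over $l$ and use the Cauchy–Schwarz inequality. $\square$

**5.2. The clamped plate.** Let $\Omega$ be the unit disc, $V=H_0^2(\Omega)$ and $a(u,v)=\int\Delta u\,\Delta v$. Fix a finite dimensional space $V_0\subset V$ and a relatively open covering $U_1,\dots,U_L$ of $\overline\Omega$ by sets of diameter less than $\frac12$. We consider sweeps that begin with a coarse correction and continue with subdomain corrections, among which all the $U_l$ occur.

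**Theorem 5.2.** *There are constants $c,C>0$, depending only on $V_0$ and the covering, such that the following hold for all large $N$.*

(1) *Every such sweep of multiplicity at most $N$ has $c_0\le CN$.*

(2) *Some such sweep of multiplicity at most $N$ has $c_0\ge cN$. Its extra subdomains are obtained by removing finitely many small discs from $\Omega$.*

(3) *Some such sweep of multiplicity at most $N$, whose extra subdomains are concentric discs and annuli, has $c_0\ge c\sqrt N$.*

*Proof.* For (1) we follow [18, §5.1]. Take a smooth partition of unity $\theta_l$ subordinate to the covering. In (1.1), assign $\theta_lv$ to one occurrence of $U_l$, and assign zero to all other corrections. Each tail sum is then $\Theta v$, where $\Theta$ is a partial sum of the $\theta_l$. We have
$$
\|P_U(\Theta v)\|^2\le\int_U|\Delta(\Theta v)|^2\le C\int_U\big(|D^2v|^2+|\nabla v|^2+v^2\big).
$$
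Summing over the subdomains, and adding at most $\|v\|^2$ for the coarse term, gives (1).

For the lower bounds we use polar coordinates. Let $\Gamma_r$ be the circle of radius $r$. Let $V^\ell\subset V$ consist of the functions $y(\rho)\cos\ell\theta$, for $0\le\ell\le\dim V_0$. These spaces are mutually orthogonal. They are invariant under the projection onto any subspace that is invariant under rotations and reflections.

For $v\in V^\ell$ we have $\|y\|_{H^2(1/8,7/8)}\le C\|v\|$. So for $r\in[\frac14,\frac34]$ there are $s_r,s_r'\in V^\ell$ with $a(s_r,v)=y(r)$ and $a(s_r',v)=y'(r)$. For radii in this interval they satisfy
$$
c\le\|s_r\|\le C,\qquad\|s_r'\|\le C,\qquad\|s_{r+\epsilon}-s_r-\epsilon s_r'\|\le C\epsilon^{3/2}. \tag{5.1}
$$
In particular, $g_r^\ell=s_r/\|s_r\|$ is Lipschitz in $r$.

There are more modes than coarse functions. So we can choose $\beta_\ell$ with $\sum\beta_\ell^2=1$ such that $v=\sum\beta_\ell g^\ell_{1/4}$ is orthogonal to $V_0$. Put $v'=\sum\beta_\ell g^\ell_{3/4}$. The closure of each $U_l$ misses $\Gamma_{1/4}$ or $\Gamma_{3/4}$. In the first case the correction on $U_l$ fixes $v$, and in the second it fixes $v'$.

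Our sweep consists of the coarse correction, the sets $U_l$ of the first kind, a product $R$ of extra corrections, and the remaining $U_l$. Then $\|E\|\ge a(Ev,v')=a(Rv,v')$. It suffices to achieve
$$
a(Rv,v')\ge1-C/n \tag{5.2}
$$
with $n$ extra corrections in case (2), and with $O(n^2)$ in case (3). Put $\epsilon=1/(2n)$ and $r_j=\frac14+j\epsilon$.

*Case* (2). Let $W_r=\{w\in V:w=0\text{ on }\Gamma_r\}$. On $V^\ell$, the projection onto $W_r^\perp$ is the projection onto the line through $g_r^\ell$. The product of these projections for $r=r_1,\dots,r_n$ maps $g^\ell_{1/4}$ to $\alpha_\ell g^\ell_{3/4}$, where
$$\alpha_\ell=\prod_j a(g^\ell_{r_{j-1}},g^\ell_{r_j})\ge(1-C\epsilon^2)^n\ge1-C/n .$$
So this product satisfies (5.2).

It remains to approximate its factors strongly by corrections on perforated discs. For a finite set $F\subset\Gamma_r$, the functions vanishing near $F$ are dense in $\{w:w|_F=0\}$. Indeed, a functional that annihilates them is a distribution in $H^{-2}$ supported on $F$. In two dimensions it must be a combination of point masses, since derivatives of point masses do not lie in $H^{-2}$.

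Thus, as the radius of small discs centered on $F$ tends to zero, the projections for the complement of the discs converge strongly to the projection onto $\{w:w|_F=0\}$. As $F$ increases to a dense subset of $\Gamma_r$, these converge strongly to the projection onto $W_r$. We choose the perforations so that $Rv$ changes by at most $1/n$.

*Case* (3). Correct on $\{|x|<r_j\}$ and then on $\{r_j<|x|<1\}$. On $V^\ell$ the result is the projection $\Pi_j$ onto the plane $M_j=\operatorname{span}\{s_{r_j},s'_{r_j}\}$. Let $1-\lambda_1\ge1-\lambda_2$ be the eigenvalues of $S_j=\Pi_j\Pi_{j-1}\Pi_j$ on $M_j$. Note that
$$a((I-S_j)w,w)=\operatorname{dist}(w,M_{j-1})^2\qquad(w\in M_j).$$

By (5.1), $\operatorname{dist}(g^\ell_{r_j},M_{j-1})^2\le C\epsilon^3$, so $\lambda_1\le C\epsilon^3$. Now take $\chi\in C_c^\infty(-1,1)$ with $\chi'(0)=1$. The function $\epsilon\chi((\rho-r_j)/\epsilon)\cos\ell\theta$ is orthogonal to $M_{j-1}$, has inner product $1$ with $s'_{r_j}$, and has norm at most $C\epsilon^{-1/2}$. Hence $\lambda_2\ge c\epsilon$.

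These bounds show that the leading unit eigenvector $\hat g_j$, suitably signed, satisfies $\|\hat g_j-g^\ell_{r_j}\|\le C\epsilon$. For a suitable integer $\nu=O(n)$, the operators $G_j=(1-\lambda_1)^{-\nu}S_j^\nu$ satisfy the hypotheses of Lemma 5.1, with the vectors $g^\ell_{1/4},\hat g_1,\dots,\hat g_n$. Also $(1-\lambda_1)^\nu\ge1-C\epsilon^2$. Therefore $R=S_n^\nu\cdots S_1^\nu$ satisfies
$$
a(Rg^\ell_{1/4},g^\ell_{3/4})\ge1-C/n \tag{5.3}
$$
for each $\ell$. This gives (5.2) with $O(n^2)$ corrections. $\square$

**Corollary 5.3.** *For the clamped plate there are an initial error and an infinite sequence of corrections on discs, annuli and the sets $U_l$, with each $U_l$ occurring infinitely often, such that the errors do not converge weakly.*

*Proof.* Put $g=g^0_{1/4}$ and $g'=g^0_{3/4}$; these vectors are distinct. By (5.3), $\|Rg-g'\|$ and $\|R^*g'-g\|$ are at most $Cn^{-1/2}$. The operator $R^*$ is the same product in reverse order.

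Start from $g$, and apply alternately $R$ and $R^*$ with parameters $n_1,n_2,\dots$ such that $C\sum n_i^{-1/2}<\frac14\|g-g'\|$. After each passage, correct on those $U_l$ that fix its target. The errors come within $\frac14\|g-g'\|$ of both $g$ and $g'$ infinitely often. Their inner products with $g-g'$ therefore have no limit. $\square$

**5.3. Repeated coarse corrections.** We return to the setting of §2.2.

**Theorem 5.4.** *For the Laplacian on a square and every large $m$, there are a uniform triangulation and an admissible sweep with at most $m$ coarse corrections such that*
$$
c_0\ge c\,\frac{m}{(\log m)^5}.
$$
*The constant $c>0$ is absolute.*

The residual in our example consists of charges near finitely many points. A coarse correction leaves it unchanged when the charges put no load on any vertex. We first find a long path of such equilibria, with very small steps and good conditioning. It uses repeated folding of an interval, an idea familiar from the polyhedral approximation of the disc by Ben-Tal and Nemirovski [1].

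Let $k$ be large and $n=2^{k-1}$. By scale invariance we take $\Omega=(-2k,2k)^2$, divided into unit squares that are cut along the direction $(1,1)$. Constants below do not depend on $k$, and $|\cdot|$ is the Euclidean norm.

A *pin* is an edge or a triangle with positive integer weights at its vertices. It is located at the weighted barycenter $x$ and carries a real variable $\xi_x$. If $\sigma_x$ is the sum of its weights, the total *load* at a vertex $z$ is
$$
b(z)=\sum_x\sigma_x\xi_x\phi_z(x).
$$
Thus each pin contributes its variable times its weight at $z$.

Put $\mathbf a_j=(j+1,0)$, $\mathbf c_j=(j+1,-1)$ and $\mathbf d_j=(j+2,1)$. The *right half* consists of the following pins, which we name by their variables:

- $w_j$ for $1\le j\le k$, with weights $2,1,1$ at $\mathbf c_{j-1},\mathbf c_j,\mathbf a_j$, where $\mathbf c_0$ and $\mathbf c_k$ are omitted;
- $p_j,q_j,q_j'$ for $1\le j<k$, with weights $1,1$ on the edges $\mathbf a_j\mathbf a_{j+1}$, $\mathbf a_j\mathbf d_j$, $\mathbf d_j\mathbf a_{j+1}$ respectively.

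The *left half* is its image under $x\mapsto-x$. Four *connecting pins*, with weights $1,1$, lie on the edges between $(-2,0)$ and $(2,0)$. There are $O(k)$ pins, located at distinct points of $\frac1{12}\mathbb Z^2$.

**Lemma 5.5.** *There are sets of pins $F_1,\dots,F_n$ and vectors $\xi^l$ supported in $F_l$ with the following properties.*

(1) *All loads of $\xi^l$ vanish, $|\xi^l|\ge\frac12$, and $|\xi^l-\xi^{l-1}|\le C\sqrt k/n$.*

(2) *The entries of $\xi^1$ outside the right half, and of $\xi^n$ outside the left half, are $O(1/n)$.*

(3) *If $\xi$ is supported in $F_l$ and has load vector $b$, then $\operatorname{dist}(\xi,\mathbb R\xi^l)\le Ck|b|$.*

*Proof.* Let $s_1$ be the variable of the connecting pin next to $\mathbf a_1$. Put $s_{j+1}=p_j+q_j'$ and $p_k=q_k=0$. The loads in the right half are
$$
b(\mathbf c_j)=w_j+2w_{j+1},\qquad b(\mathbf d_j)=q_j+q_j',\qquad b(\mathbf a_j)=s_j+w_j+p_j+q_j .
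$$
For each $j<k$ we keep either $p_j$ or the pair $q_j,q_j'$, and set the other variables to zero. Put $\epsilon_j=-1$ in the first case and $\epsilon_j=1$ in the second, and let $y_j=s_j+w_j$. If $w_1=1$, the loads vanish precisely when
$$
w_j=(-\tfrac12)^{j-1},\qquad p_j+q_j=-y_j,\qquad q_j'=-q_j,\qquad y_k=0 .
$$
These equations give $y_{j+1}=w_{j+1}+\epsilon_jy_j$.

Let $t=(2l-1)2^{-k}$ and $s_1=-2t$, so that $y_1=1-2t$. Choose $\epsilon_j=-\operatorname{sgn}(y_jw_{j+1})$. Then
$$
y_{j+1}=(-1)^j\big(2^{-j}-|y_j|\big). \tag{5.4}
$$
By induction, for $j<k$ the number $y_j$ is an odd multiple of $2^{1-k}$ with $|y_j|<2^{1-j}$. Hence $|y_{k-1}|=2^{1-k}$ and $y_k=0$. We have found a load-free solution for one half, which we call $\eta(t)$. By (5.4), each $y_j$ is $2$-Lipschitz in $t$. Up to sign, $p_j,q_j,q_j'$ are positive or negative parts of $y_j$. So the entries of $\eta(t)$ are bounded and $2$-Lipschitz in $t$.

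Define $\xi^l$ to be $(1-t)\eta(t)$ on the right half and $-t\,\eta(1-t)$ on the left half. Give the connecting pins the alternating values $\mp2t(1-t)$, starting from the right. These values match both halves and cancel at the three middle vertices. Let $F_l$ consist of all the pins kept. Consecutive values of $t$ differ by $1/n$, so (1) and (2) follow.

For (3), assume by symmetry that $t\le\frac12$. Subtract a multiple of $\xi^l$ so that $w_1=0$ in the right half. Let $\beta=\sum_z|b(z)|\le C\sqrt k\,|b|$. The equations at the vertices $\mathbf c_j$ give $\sum|w_j|\le\beta$. The other equations give
$$
|s_j|\le|s_{j+1}|+|w_j|+|b(\mathbf a_j)|+|b(\mathbf d_j)|\quad(j<k),\qquad|s_k|\le|w_k|+|b(\mathbf a_k)| .
$$
So all variables of the right half, and then all connecting variables, are $O(\beta)$.

Let $w_1^*$ be the first variable of the left half. The same argument shows that this half, together with its connecting variable, differs from $w_1^*\eta(1-t)$ by $O(\beta)$ in each entry. The connecting variable of $\eta(1-t)$ has modulus $2(1-t)\ge1$, so $w_1^*=O(\beta)$. Thus every entry is $O(\beta)$, and $|\xi|\le C\sqrt k\,\beta\le Ck|b|$. $\square$

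*Proof of Theorem 5.4.* Let $B_x$ be the closed disc of radius $\varrho=e^{-k^2}$ about the pin $x$, and let $\bar v(x)$ be the mean of $v$ over $\partial B_x$. Define $\psi_x\in V$ by $a(\psi_x,v)=\bar v(x)$ for all $v$. By the mean value property,
$$
\psi_x(y)=\frac1{2\pi}\log\frac1{\max(|y-x|,\varrho)}+H(y,x),
$$
where $H$ is the regular part of the Green function. The maximum principle and interior estimates bound $H$ and $\nabla_yH$ by $C\log k$ near the pins. Consequently
$$
a(\psi_x,\psi_{x'})=\frac{k^2}{2\pi}\delta_{xx'}+O(\log k),\qquad|\nabla\psi_x|\le C\log k\ \text{ a.e. in }B:=\bigcup_{x'}B_{x'} .
$$
Since there are $O(k)$ pins, the function $\Psi\xi=\sum_x\sigma_x\xi_x\psi_x$ satisfies
$$
ck|\xi|\le\|\Psi\xi\|\le Ck|\xi| . \tag{5.5}
$$
Put $g_l=\Psi\xi^l/\|\Psi\xi^l\|$. By Lemma 5.5, $\|g_l-g_{l-1}\|\le C\sqrt k/n$.

Let $X$ be the span of all the $\psi_x$. Let $X_l$ be the span of those with $x\in F_l$, and let $\Pi_l$ be the projection onto $X_l$. The extra subdomains will be $\Omega^l=\Omega\setminus\bigcup_{x\in F_l}B_x$. We compare the true corrections with a finite dimensional model.

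We first show that
$$
\|(I-P_{\Omega^l})y-\Pi_ly\|\le Ck\varrho\|y\|\qquad(y\in X\text{ or }y\in V_0). \tag{5.6}
$$
For such $y$, the gradient bound above and (5.5), or the piecewise linearity of $y$, give $\|\nabla y\|_{L^2(B)}\le Ck\varrho\|y\|$. The function $y'=y-\Pi_ly$ has mean zero on $\partial B_x$ for $x\in F_l$. Apply the Poincaré inequality and an extension operator on each of these discs. By scale invariance in the plane, we obtain a function in $V$ that equals $y'$ on these discs and has norm at most $C\|\nabla y'\|_{L^2(B)}$. Hence $\|(I-P_{\Omega^l})y'\|\le Ck\varrho\|y\|$. This is (5.6), because $X_l\perp V_{\Omega^l}$.

Next we adjust the coarse space. Let $\chi_x$ be translates of a fixed smooth cutoff function, equal to $1$ on $B_x$ and with disjoint supports. For $\phi\in V_0$ put
$$\tilde\phi=\phi+\sum_x(\phi(x)-\bar\phi(x))\chi_x .$$
Then $\|\tilde\phi-\phi\|\le C\varrho\|\phi\|$. So the projection $\tilde P_0$ onto the space of all $\tilde\phi$ satisfies $\|\tilde P_0-P_0\|\le C\varrho$. Moreover, $a(\Psi\xi,\tilde\phi_z)=b(z)$ for every interior vertex $z$. Thus $\tilde P_0g_l=0$, and testing with $\sum_z b(z)\tilde\phi_z$ gives $\|\tilde P_0\Psi\xi\|\ge c|b|$.

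If $y\in X_l$ and $y\perp g_l$, then Lemma 5.5(3) and (5.5) give $\|y\|\le Ck^2\|\tilde P_0y\|$. Hence the symmetric nonnegative operator
$$S_l=\Pi_l(I-\tilde P_0)\Pi_l$$
fixes $g_l$ and has norm at most $1-ck^{-4}$ on $g_l^\perp$. Choose an integer $\nu$ of order $k^4$ such that Lemma 5.1 applies to $G_l=S_l^\nu$. With $g_0=g_1$, we obtain
$$
a(S_n^\nu\cdots S_1^\nu g_1,g_n)\ge1-Ck/n .
$$

The corresponding true operator is $\mathcal S_l=(I-P_{\Omega^l})(I-P_0)(I-P_{\Omega^l})$. By (5.6) and the bound on $\tilde P_0-P_0$, it differs from $S_l$ on $X$ by at most $Ck\varrho$. The model iterates stay in $X$, and all factors are nonexpansive. So replacing each $S_l$ by $\mathcal S_l$ changes the last inner product by at most $Cn\nu k\varrho\le1/n$.

Our sweep consists of the patches whose vertices have first coordinate at most $0$, then $\mathcal S_1^\nu,\dots,\mathcal S_n^\nu$, and then the remaining patches. It is admissible, and it has $m_k=n\nu$ coarse corrections.

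The first group of patches misses the discs of the right half, so its corrections fix the corresponding $\psi_x$. By Lemma 5.5(2), this group changes $g_1$ by at most $C\sqrt k/n$. In the same way, the adjoint of the last group changes $g_n$ by at most $C\sqrt k/n$. Therefore $\|E\|\ge a(Eg_1,g_n)\ge1-Ck/n$, and
$$
c_0\ge\frac{cn}{k}\ge\frac{c\,m_k}{k^5}.
$$
Given $m$, take the largest $k$ with $m_k\le m$. Then $m_k\ge cm$ and $k\le C\log m$. $\square$

*Remark.* The subdomains in Theorem 5.4 can all be taken of the size of a patch. Indeed, $V_{\Omega^l}=\sum_zV_{U_z\cap\Omega^l}$. By Halperin's theorem [8], the correction on $\Omega^l$ is a strong limit of repeated sweeps over the sets $U_z\cap\Omega^l$. This replacement does not change $m$.

*Remark.* A sweep followed by its reversal has the error operator $E^*E$, whose spectral radius is $\|E\|^2$. So the lower bounds of Theorems 5.2 and 5.4 also hold for the asymptotic convergence rate, with $N$ and $m$ doubled.

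Three questions remain open here: whether the logarithmic factor in Theorem 5.4 can be removed, whether $\sqrt N$ is the exact order for discs and annuli, and whether Theorem 4.3 extends to second order systems such as linear elasticity.
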